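\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[lem]{Definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{rem}[lem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[A two half-space algorithm under an optimal closedness condition]{A Two Half-Space Projection Algorithm for an infinite family of Bregman quasi-nonexpansive mappings under an optimal closedness condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct an algorithm that converges strongly to the Bregman projection of a given point onto the common solution set of countably many fixed point problems, equilibrium problems and monotone inclusions in a reflexive Banach space. Each update is a projection onto two half-spaces. In a separable space the mappings need not be Bregman weak relatively nonexpansive. A much weaker condition suffices, and we prove that, among conditions on the sets of fixed points and of strong asymptotic fixed points, it is the weakest under which any deterministic or randomized method converges. In particular, closedness can be omitted altogether exactly for fixed point sets that have interior points or are hyperplanes. We also prove that reflexivity is necessary. This corrects and strengthens a theorem of Orouji, Soori, O'Regan and Agarwal.
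\end{abstract}

\maketitle

\section{\textbf{Introduction}}

In what follows, $E$ is a real Banach space with dual $E^*$, and the arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A convex G\^ateaux differentiable function $f:E\to\R$ defines the Bregman distance
\[
D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle .
\]
The minimizer of $D_f(\cdot,x)$ over a closed convex set $K$ is the Bregman projection $Proj^f_K(x)$, which we abbreviate to $P_Kx$.

Let $C\subseteq E$ be nonempty, closed and convex, and let $T:C\to C$ have fixed point set $F(T)$. Consider the sequences $\{x_n\}\subseteq C$ with $\|x_n-Tx_n\|\to0$. Their weak limits form the set $\hat F(T)$, and their strong limits form the set $\tilde F(T)$. The mapping $T$ is \emph{Bregman quasi-nonexpansive} if $F(T)\neq\emptyset$ and
\[
D_f(p,Tx)\le D_f(p,x),\qquad \forall x\in C,\ p\in F(T).
\]
Such a mapping is \emph{Bregman relatively nonexpansive} if $\hat F(T)=F(T)$, and \emph{Bregman weak relatively nonexpansive} if $\tilde F(T)=F(T)$.

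Haugazeau \cite{Ha} obtained strong convergence by projecting the starting point onto two half-spaces at each step. The idea was developed by Nakajo and Takahashi \cite{NT} and, for Bregman distances, by Bauschke and Combettes \cite{BC}. A basic case of the theorem of Matsushita and Takahashi \cite{MT} is the following.

\begin{thm}\label{MT}
Let $E$ be uniformly convex and uniformly smooth, let $f=\frac12\|\cdot\|^2$, and let $T:C\to C$ be Bregman relatively nonexpansive. Let $x_1\in C$ and
\[
\begin{cases}
H_n=\{z\in C: D_f(z,Tx_n)\le D_f(z,x_n)\},\\
V_n=\{z\in C:\langle z-x_n,\nabla f(x_1)-\nabla f(x_n)\rangle\le0\},\\
x_{n+1}=P_{H_n\cap V_n}x_1 .
\end{cases}
\]
Then $x_n\to P_{F(T)}x_1$.
\end{thm}

It is remarked in \cite{SWS,KSZ} that this method does not apply when only $\tilde F(T)=F(T)$ is known. The usual remedy is to retain all earlier half-spaces, as in the shrinking projection method of Takahashi, Takeuchi and Kubota \cite{TTK}. Kimura and Takahashi \cite{KT} extended that method to strictly convex reflexive spaces with the Kadec--Klee property and a Fr\'echet differentiable norm. Bauschke, Chen and Wang \cite{BCW1,BCW2} analysed it under the assumption $\tilde F(T)=F(T)$, and Naraghirad and Timnak \cite{NaT} applied it to infinite families of Bregman weak relatively nonexpansive mappings. In 2026, Uba \cite{U1,U2} treated countable families of fixed point, equilibrium and monotone problems. The Bregman theorem of \cite{U2} uses shrinking projections, mappings with closed graphs, and a uniformly convex and uniformly smooth space.

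Our starting point is the main theorem of Orouji, Soori, O'Regan and Agarwal \cite[Theorem 3.1]{OSOA}. It concerns an infinite family of Bregman weak relatively nonexpansive mappings, a demiclosed Bregman quasi-nonexpansive mapping, finitely many pseudomonotone equilibrium problems of Lipschitz type, and two inclusions. The function $f$ is uniformly Fr\'echet differentiable, and it is bounded and totally convex on bounded sets, which forces $E$ to be superreflexive \cite{BGHV}. The theorem asserts that an iteration
\begin{equation}\label{old}
x_{n+1}=P_{C_n\cap D_n\cap M_n}x_1
\end{equation}
converges strongly to the projection of $x_1$ onto the common solution set, where each of $C_n,D_n,M_n$ is cut out by one affine inequality. These sets are not nested, and \eqref{old}, as printed, can cycle (Example \ref{cycle}).

Two questions arise. Can a fixed number of half-spaces suffice for this class of mappings? And how much of the closedness hypothesis $\tilde F(T)=F(T)$ is needed? In this paper we answer both. The answer to the second is the condition
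\begin{equation}\tag{N}\label{N}
\begin{gathered}
\text{every closed convex set $K$ with $F(T)\subsetneq K\subseteq\tilde F(T)$}\\
\text{has nonempty interior in $E$.}
\end{gathered}
\end{equation}
It holds if $\tilde F(T)=F(T)$, and more generally if $\tilde F(T)\setminus F(T)$ contains no nondegenerate segment. It also holds, whatever $\tilde F(T)$ may be, if $F(T)$ has an interior point or is a closed hyperplane. Our results are as follows.
\begin{itemize}
\item[(1)] In a separable reflexive space, an algorithm with two half-spaces converges strongly for every countable family satisfying \eqref{N}, together with countably many equilibrium problems and inclusions (Theorem \ref{main}). No Lipschitz condition is imposed, and $f$ need not be uniformly convex or uniformly smooth. The same theorem holds in every reflexive space for mappings that are Bregman weak relatively nonexpansive, or whose fixed point sets have interior points or are hyperplanes.
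\item[(2)] Condition \eqref{N} cannot be weakened for any method that evaluates $T$ at points, even a randomized one that is only required to converge weakly with positive probability (Theorem \ref{opt}).
\item[(3)] In a nonreflexive space, no deterministic method converges strongly for all Bregman relatively nonexpansive mappings with one fixed point (Theorem \ref{refl}).
\end{itemize}
The algorithm evaluates the mappings on a countable sample set instead of at the iterates. Some change of this kind is needed, because under \eqref{N} even the full shrinking projection method can converge to a point that is not fixed (Example \ref{stall}). We claim no rate of convergence.

Several ingredients come from earlier work. Fixed point sets of nonexpansive mappings are described by countably many half-spaces in computable analysis; see Neumann \cite{Ne}. An interior point of the \emph{whole} solution set is a standard hypothesis for finite convergence of feasibility methods; see \cite{KRZ} and its references. Here the whole solution set may be a single point. We treat equilibrium problems and inclusions by Minty's argument. Linesearch methods also avoid Lipschitz conditions; see \cite{DHF}. The negative results use resisting oracles in the sense of \cite{NY}, together with theorems of Matou\v skov\'a, Singer and Pe\l czy\'nski.

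\section{\textbf{Preliminaries}}

Let $f:E\to\R$ be convex, continuous and G\^ateaux differentiable. The definition of $D_f$ and the gradient inequality give
\begin{gather}
D_f(z,x)=D_f(z,y)+D_f(y,x)+\langle z-y,\nabla f(y)-\nabla f(x)\rangle,\label{three}\\
\langle e,\nabla f(y)\rangle\le f(x+e)-f(x)+D_f(x,y)\label{grad}
\end{gather}
for all $x,y,z,e\in E$. The function $f$ is \emph{strongly coercive} if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is \emph{totally convex on bounded sets} if
\[
\inf\{D_f(y,x):x\in B,\ \|y-x\|\ge t\}>0
\]
for every bounded set $B$ and every $t>0$.

\begin{de}
We call $f:E\to\R$ \emph{regular} if it is convex, continuous, G\^ateaux differentiable and strongly coercive, and if, for every $x\in E$,
\begin{equation}\label{reg}
D_f(x,y_n)\to0\quad\Longrightarrow\quad y_n\to x .
\end{equation}
\end{de}

For a regular function, $D_f(x,y)=0$ implies $x=y$, so $f$ is strictly convex.

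\begin{lem}\label{exreg}
A convex, continuous, G\^ateaux differentiable and strongly coercive function $f$ is regular in each of the following cases:
\begin{itemize}
\item[(i)] $f$ is totally convex on bounded sets;
\item[(ii)] $f=\frac12\|\cdot\|^2$ and the norm is locally uniformly convex;
\item[(iii)] $E$ is reflexive, and $f$ and its conjugate $f^*$ are Fr\'echet differentiable.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\|y-x\|\ge t$, and let $y'$ be the point of $[x,y]$ at distance $t$ from $x$. By \eqref{three} and the monotonicity of $\nabla f$, we have $D_f(x,y)\ge D_f(x,y')$. The right side has a positive lower bound that does not depend on $y$.

(ii) Let $D_f(x,y_n)\to0$. Since $2D_f(x,y)\ge(\|x\|-\|y\|)^2$, we get $\|y_n\|\to\|x\|$, and then $\langle x,\nabla f(y_n)\rangle\to\|x\|^2$. Hence $\|x+y_n\|\to2\|x\|$, and $y_n\to x$.

(iii) If $D_f(x,y_n)\to0$, then \eqref{grad} and Fr\'echet differentiability at $x$ give $\nabla f(y_n)\to\nabla f(x)$. Now apply the continuous mapping $\nabla f^*$.
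\end{proof}

Thus the functions used in \cite{OSOA} and \cite{KT} are regular. Every reflexive space and every separable space has an equivalent norm that is smooth and locally uniformly convex \cite{DGZ}, and so carries a regular function.

A mapping $B:E\to E^*$ on a reflexive space is \emph{demicontinuous} if $x_n\to x$ implies $Bx_n\rightharpoonup Bx$. We need two classical facts; see \cite{Ro} and \cite[Chapter 2]{Ba}.

\begin{lem}\label{mono}
Let $E$ be reflexive and let $G:E\to2^{E^*}$ be maximal monotone. If $B:E\to E^*$ is monotone and demicontinuous, then $B+G$ is maximal monotone. If, for some $u_0$, one has $\langle u-u_0,\xi\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$ with $\xi\in Gu$, then $G$ is surjective.
\end{lem}

For $Y\subseteq E^*$, put $Y_\perp=\{x\in E:\langle x,\xi\rangle=0\ \ \forall\xi\in Y\}$.

\begin{lem}\label{basic}
Let $E$ be reflexive and let $f$ be regular.
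\begin{itemize}
\item[(i)] $\nabla f$ is demicontinuous, and $D_f(x,\cdot)$ is continuous for every $x$.
\item[(ii)] If $G$ is maximal monotone, then $(\nabla f+G)^{-1}$ is a single-valued norm continuous mapping defined on all of $E^*$. In particular, $\nabla f$ is a bijection of $E$ onto $E^*$ with continuous inverse $\nabla f^*$.
\item[(iii)] If $K$ is nonempty, closed and convex, with normal cone operator $N_K$, then $P_K=(\nabla f+N_K)^{-1}\circ\nabla f$, and for $z\in K$ and $x\in E$,
\[
\langle z-P_Kx,\nabla f(x)-\nabla f(P_Kx)\rangle\le0,\qquad D_f(z,P_Kx)\le D_f(z,x).
\]
Moreover, $x_n\to z\in K$ implies $P_Kx_n\to z$.
\item[(iv)] If in addition $K+Y_\perp=K$ for a closed subspace $Y$ of $E^*$, then $\nabla f(P_Kx)-\nabla f(x)\in Y$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The first assertion is \cite[Proposition 2.8]{Ph}, and it implies the second.

(ii) Since $\langle u-u_0,\nabla f(u)\rangle\ge f(u)-f(u_0)$, Lemma \ref{mono} shows that $\nabla f+G$ is surjective. If $\xi\in(\nabla f+G)u$ and $\xi_n\in(\nabla f+G)u_n$, then
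\[
D_f(u,u_n)+D_f(u_n,u)\le\|\xi_n-\xi\|\,\|u_n-u\| .
\]
This gives single-valuedness. If $\xi_n\to\xi$, then $\{u_n\}$ is bounded by strong coercivity. Hence $D_f(u,u_n)\to0$, and $u_n\to u$.

(iii) The formula and the first inequality are the optimality condition for $P_Kx$. The second inequality follows from \eqref{three}. The last assertion follows from it, (i) and \eqref{reg}.

(iv) By (iii), the functional $\nabla f(P_Kx)-\nabla f(x)$ vanishes on $Y_\perp$. Since $E$ is reflexive, it belongs to $Y$.
\end{proof}

If $f$ is regular and $T:C\to C$ is Bregman quasi-nonexpansive, then
\[
F(T)=\{z\in C: D_f(z,Tx)\le D_f(z,x)\ \ \forall x\in C\},
\]
as one sees by taking $x=z$. These inequalities are affine in $z$, so $F(T)$ is closed and convex.

For $h:C\times C\to\R$, let $EP(h)=\{z\in C:h(z,y)\ge0\ \ \forall y\in C\}$. We use the following conditions.
\begin{itemize}
\item[H1.] $h(x,x)=0$ and $h(x,\cdot)$ is convex for every $x\in C$.
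\item[H2.] $h(\cdot,y)$ is norm upper semicontinuous for every $y\in C$, and $h(x,y)\le\liminf_n h(x_n,y_n)$ whenever $x_n\to x$ and $y_n\rightharpoonup y$ in $C$.
\item[H3.] $h(y,p)\le0$ for all $y\in C$ and $p\in EP(h)$.
\end{itemize}
They follow from the convexity, weak continuity and pseudomonotonicity assumed in \cite{OSOA}.

\begin{lem}[Minty's argument]\label{minty}
Let $h$ satisfy H1 and H2, let $C_0\subseteq C$ be convex, and let $z\in C_0$. If $h(y,z)\le0$ for all $y\in C_0$, then $h(z,y)\ge0$ for all $y\in C_0$. If H3 also holds, then $EP(h)$ is closed and convex.
\end{lem}

\begin{proof}
For $y_s=z+s(y-z)$ with $0<s<1$, we have
\[
0=h(y_s,y_s)\le sh(y_s,y)+(1-s)h(y_s,z)\le sh(y_s,y).
\]
Divide by $s$ and let $s\to0$. Under H3 it follows that $EP(h)=\bigcap_{y\in C}\{z\in C:h(y,z)\le0\}$.
\end{proof}

The remaining lemmas are used only for the negative results.

\begin{lem}[\cite{Ma}]\label{haar}
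Let $K$ be a closed convex set with empty interior in a separable reflexive space $E$. Then some Borel probability measure on $E$ vanishes on every translate of $K$.
\end{lem}

\begin{lem}[\cite{Si,Pe}]\label{singer}
Every nonreflexive Banach space $E$ contains a bounded basic sequence $\{e_n\}$ for which some $e^*\in E^*$ satisfies $\langle e_n,e^*\rangle=1$ for all $n$.
\end{lem}

\begin{lem}\label{approx}
Let $f$ be regular on a Banach space $E$, let $L\subseteq E$ be nonempty, bounded, closed and convex, and let $x\notin L$. Then there is a point $\pi(L,x)\in L$ such that $D_f(z,\pi(L,x))\le D_f(z,x)$ for all $z\in L$.
\end{lem}

\begin{proof}
We first show that $c=\inf_LD_f(\cdot,x)$ is positive. Suppose $y_n\in L$ and $D_f(y_n,x)\to0$. Ekeland's principle \cite{Ek}, applied to $D_f(\cdot,x)$ on $E$, gives points $y_n'$ with $y_n'-y_n\to0$ and $\nabla f(y_n')\to\nabla f(x)$. They are bounded by coercivity, so
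\[
D_f(x,y_n')\le\langle y_n'-x,\nabla f(y_n')-\nabla f(x)\rangle\to0 .
\]
By \eqref{reg}, $y_n\to x$, which contradicts $x\notin L$.

Take $\varepsilon>0$ with $\varepsilon\operatorname{diam}L\le c$. Ekeland's principle on $L$ gives $y\in L$ that minimizes $D_f(\cdot,x)+\varepsilon\|\cdot-y\|$ over $L$. Then $\langle z-y,\nabla f(y)-\nabla f(x)\rangle\ge-c$ for all $z\in L$. By \eqref{three}, we may take $\pi(L,x)=y$.
\end{proof}

\section{\textbf{Main results}}

Let $E$ be reflexive, let $f$ be regular, and let $x_1\in E$. Let $C$ and $C_i$ $(i\in\N)$ be nonempty closed convex subsets of $E$. For $i,j,m\in\N$ we are given
\begin{itemize}
\item Bregman quasi-nonexpansive mappings $T_i:C_i\to C_i$;
\item bifunctions $h_j:C\times C\to\R$ satisfying H1--H3;
\item maximal monotone operators $G_m:E\to2^{E^*}$ and monotone demicontinuous mappings $B_m:E\to E^*$.
\end{itemize}
By Section 2, the common solution set
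\[
\Omega=\bigcap_{i=1}^\infty F(T_i)\cap\bigcap_{j=1}^\infty EP(h_j)\cap\bigcap_{m=1}^\infty(B_m+G_m)^{-1}0
\]
is closed and convex. Put $U_i=T_iP_{C_i}$ and $R_m=(\nabla f+G_m)^{-1}\circ\nabla f$. For $y\in C$, put
\[
L_j(y)=\{u\in C:h_j(y,u)\le0\},\qquad t_j(y)=\argmin_{u\in C}\{h_j(y,u)+D_f(u,y)\}.
\]
The set $L_j(y)$ is closed and convex and contains $y$. The point $t_j(y)$ is well defined, since the function minimized is lower semicontinuous, strictly convex and coercive.

For a countable set $Q\subseteq E$, let $\mathcal U$ be the family of all mappings $U_i$ and $P_{L_j(P_Cq')}$ with $i,j\in\N$ and $q'\in Q$. The \emph{cuts} of $Q$ are the countably many continuous affine functions
\begin{align}
z&\mapsto D_f(z,Uq)-D_f(z,q),&&U\in\mathcal U,\ q\in Q,\label{cut1}\\
z&\mapsto\langle z-R_mq,\nabla f(q)-\nabla f(R_mq)+B_mR_mq\rangle,&&m\in\N,\ q\in Q.\label{cut2}
\end{align}
Each cut may be replaced by a fixed positive multiple of itself.

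\begin{de}\label{adm}
A countable set $Q\subseteq E$ is \emph{admissible} if the norm closures $E_0=\overline Q$ and $Y=\overline{\nabla f(Q)}$ are linear subspaces, $x_1\in E_0$, and
\[
Uq,\ t_j(P_Cq),\ R_mq\in E_0,\qquad B_mq\in Y
\]
for all $q\in Q$, $U\in\mathcal U$ and $j,m\in\N$.
\end{de}

If $E$ is separable, choose $Q$ so that $\nabla f(Q)$ is dense in $E^*$. By Lemma \ref{basic}(ii), $E_0=E$ and $Y=E^*$, so this one set is admissible for all data.

An admissible set exists in every reflexive space. Start from $x_1$ and repeatedly apply the operations that send $q,q'$ to
\begin{gather*}
rq+r'q',\qquad \nabla f^*\big(r\nabla f(q)+r'\nabla f(q')\big)\qquad(r,r'\in\mathbb Q),\\
U_iq,\qquad P_{L_j(P_Cq')}q,\qquad t_j(P_Cq),\qquad R_mq,\qquad\nabla f^*(B_mq).
\end{gather*}
The resulting set $Q$ is countable, and each of its points is obtained from $x_1$ by finitely many operations. Both $Q$ and $\nabla f(Q)$ are vector spaces over $\mathbb Q$, so $Q$ is admissible.

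\begin{thm}\label{main}
Let $E$ be a real reflexive Banach space, let $f$ be regular, and let the data above satisfy $\Omega\ne\emptyset$. Let $Q\subseteq E$ be countable, and assume one of the following:
\begin{itemize}
\item[(a)] $E$ is separable, $\nabla f(Q)$ is dense in $E^*$, and every $T_i$ satisfies \eqref{N};
\item[(b)] $Q$ is admissible and, for each $i$, either $T_i$ is Bregman weak relatively nonexpansive, or $F(T_i)$ has nonempty interior, or $F(T_i)$ is a closed hyperplane.
\end{itemize}
Let $\{\ell_k\}$ be a sequence of cuts of $Q$ in which every cut occurs infinitely often. Put $k_1=1$ and, for $n\in\N$,
\begin{equation}\label{alg}
\begin{cases}
H_n=\{z\in E:\ell_{k_n}(z)\le0\},\\
V_n=\{z\in E:\langle z-x_n,\nabla f(x_1)-\nabla f(x_n)\rangle\le0\},\\
x_{n+1}=x_n,\quad k_{n+1}=k_n+1,\qquad\quad\text{if }\ell_{k_n}(x_n)\le1/k_n,\\
x_{n+1}=P_{H_n\cap V_n}x_1,\quad k_{n+1}=1,\qquad\text{if }\ell_{k_n}(x_n)>1/k_n.
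\end{cases}
\end{equation}
Then $\{x_n\}$ is well defined and converges strongly to $\omega_0=Proj^f_\Omega(x_1)$.

If $f$ is totally convex on bounded sets, the same holds when $H_n\cap V_n$ is replaced by $H_n\cap V_n\cap X_n$, for arbitrary closed convex sets $X_n\supseteq\Omega$.
\end{thm}

\begin{proof}
In both cases $Q$ is admissible. Let $E_0$ and $Y$ be as in Definition \ref{adm}, and put
\[
K=\{z\in E:\ell_k(z)\le0\ \ \forall k\in\N\}.
\]
Steps 1--4 show that $P_Kx_1=\omega_0$. Steps 5--7 show that $x_n\to P_Kx_1$.

\medskip
\emph{Step 1: $\Omega\subseteq K$, $P_Kx_1\in E_0$ and $E=E_0+Y_\perp$.}

For $p\in F(T_i)$ we have $D_f(p,U_iq)\le D_f(p,P_{C_i}q)\le D_f(p,q)$. By H3, $EP(h_j)\subseteq L_j(y)$ for all $y\in C$. Hence the cuts \eqref{cut1} are nonpositive on $\Omega$. The functional in \eqref{cut2} belongs to $(B_m+G_m)R_mq$, so these cuts are nonpositive on $\Omega$ by monotonicity.

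Closed subspaces are weakly closed. Therefore Lemma \ref{basic}(i),(ii) and the demicontinuity of $B_m$ give
\begin{equation}\label{inv}
\nabla f(E_0)=Y,\qquad B_m(E_0)\subseteq Y .
\end{equation}
The linear part of \eqref{cut1} is $\nabla f(q)-\nabla f(Uq)$. Thus the linear parts of all cuts lie in $Y$, and $K+Y_\perp=K$. By Lemma \ref{basic}(iv) and \eqref{inv}, $P_Kx_1\in E_0$. The same argument gives $P_{p+Y_\perp}x_1\in E_0$ for every $p\in E$, so $E=E_0+Y_\perp$.

\medskip
\emph{Step 2: $K\cap E_0\subseteq F(T_i)$ for every $i$.}

For $U\in\mathcal U$ put
\[
K_U=\{z\in E:D_f(z,Uq)\le D_f(z,q)\ \ \forall q\in Q\}.
\]
This set is closed and convex, contains $K$, and satisfies $K_U+Y_\perp=K_U$. By Lemma \ref{basic}(i) and \eqref{reg},
\begin{equation}\label{key}
z\in K_U,\quad q_n\in Q,\quad q_n\to z\qquad\Longrightarrow\qquad Uq_n\to z .
\end{equation}
Take $U=U_i$, so that $F(T_i)\subseteq K_U$. Let $z\in K_U\cap E_0$ and choose $q_n\in Q$ with $q_n\to z$. By \eqref{key}, $T_iP_{C_i}q_n\to z$. Hence $z\in C_i$, and $P_{C_i}q_n\to z$ by Lemma \ref{basic}(iii). This proves
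\begin{equation}\label{tilde}
K_U\cap E_0\subseteq\tilde F(T_i).
\end{equation}
The step is complete if $\tilde F(T_i)=F(T_i)$ or if $K_U=F(T_i)$.

In every other case $K_U$ has nonempty interior. Under (a) this follows from \eqref{tilde} and \eqref{N}, because $E_0=E$. Under (b), the convex set $K_U$ contains either a ball, or a closed hyperplane and a point outside it.

Since $E=E_0+Y_\perp$, the interior of $K_U$ meets $E_0$. So the convex set $K_U\cap E_0$ has nonempty interior in $E_0$, and $K_U\cap Q$ is dense in it. If $q\in K_U\cap Q$, then $D_f(q,Uq)\le D_f(q,q)=0$. Thus $q=Uq\in C_i$, and $q\in F(T_i)$. As $F(T_i)$ is closed, $K_U\cap E_0\subseteq F(T_i)$.

\medskip
\emph{Step 3: $K\cap E_0\subseteq EP(h_j)$ for every $j$.}

Write $h=h_j$ and $C_0=C\cap E_0$, and let $z\in K\cap E_0$. Applying \eqref{key} to the projections in $\mathcal U$, we find that $z\in L_j(P_Cq)$ for all $q\in Q$. In particular $z\in C_0$. By Lemma \ref{basic}(iii), each $y\in C_0$ is a limit of points of $P_C(Q)$, so H2 gives $h(y,z)\le0$. By Lemma \ref{minty},
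\begin{equation}\label{C0}
h(z,y)\ge0,\qquad\forall y\in C_0 .
\end{equation}

Suppose that $h(z,y)<0$ for some $y\in C$. For $u=z+s(y-z)$ we have $h(z,u)\le sh(z,y)$ and $D_f(u,z)=o(s)$ as $s\downarrow0$. So there are $u\in C$ and $\gamma>0$ with $h(z,u)+D_f(u,z)<-\gamma$. Choose $y_n\in P_C(Q)$ with $y_n\to z$, and put $\tau_n=t_j(y_n)\in C_0$. By H2 and Lemma \ref{basic}(i), for large $n$,
\begin{equation}\label{neg}
h(y_n,\tau_n)+D_f(\tau_n,y_n)\le h(y_n,u)+D_f(u,y_n)\le-\gamma .
\end{equation}

The sequence $\{\tau_n\}$ is bounded. Otherwise, along a subsequence, $s_n=1/\|\tau_n-y_n\|\to0$ and the points $v_n=y_n+s_n(\tau_n-y_n)$ converge weakly in $C$. Then H1, \eqref{neg} and strong coercivity give
\[
h(y_n,v_n)\le s_nh(y_n,\tau_n)\le-s_nD_f(\tau_n,y_n)\to-\infty,
\]
contrary to H2. Hence $\{\tau_n\}$ has a weak cluster point $\tau\in C_0$. By \eqref{neg} and H2, $h(z,\tau)\le-\gamma$, which contradicts \eqref{C0}.

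\medskip
\emph{Step 4: $K\cap E_0\subseteq(B_m+G_m)^{-1}0$ for every $m$, and $P_Kx_1=\omega_0$.}

We drop the index $m$. Let $\rho:Y\to E_0^*$ be the restriction map and let $f_0=f|_{E_0}$. The function $f_0$ is regular, so $\nabla f_0=\rho\circ\nabla f|_{E_0}$ is bijective. By \eqref{inv}, $\rho$ is bijective.

For $\xi\in Y$ put $u_\xi=(\nabla f+G)^{-1}\xi$. By admissibility and continuity, $u_\xi\in E_0$. Let $G_0$ be the operator on $E_0$ with graph
\[
\big\{\big(u_\xi,\rho(\xi-\nabla f(u_\xi))\big):\xi\in Y\big\}.
\]
It is monotone, and $\nabla f_0+G_0$ is surjective. It is also maximal. Indeed, let $(u,\zeta)$ be monotonically related to its graph, and choose $(v,\eta)$ in the graph with $\nabla f_0(v)+\eta=\nabla f_0(u)+\zeta$. Then $\langle u-v,\nabla f_0(u)-\nabla f_0(v)\rangle\le0$, so $(u,\zeta)=(v,\eta)$. By Lemma \ref{mono}, the operator $A_0=\rho B|_{E_0}+G_0$ is maximal monotone on $E_0$.

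Let $z\in K\cap E_0$. The cuts \eqref{cut2} say that
\[
\langle z-u_\xi,\ \xi-\nabla f(u_\xi)+Bu_\xi\rangle\le0
\]
for $\xi\in\nabla f(Q)$. This extends to all $\xi\in Y$, because $\xi\mapsto u_\xi$ is norm continuous and $\nabla f$ and $B$ are demicontinuous. Maximality gives $0\in A_0z$. That is, $z=u_\xi$ and $\rho(\xi-\nabla f(z)+Bz)=0$ for some $\xi\in Y$. Since $\rho$ is injective, $-Bz=\xi-\nabla f(z)\in Gz$.

Steps 1--4 now give $P_Kx_1\in K\cap E_0\subseteq\Omega\subseteq K$. Hence $P_Kx_1=\omega_0$.

\medskip
\emph{Step 5: The iteration is well defined, $\{x_n\}$ and $\{\nabla f(x_n)\}$ are bounded, and $D_f(x_{n+1},x_n)\to0$.}

Put $X_n=E$ if no additional sets are used. We have $\omega_0\in V_1=E$. Suppose $\omega_0\in V_n$. In the first alternative of \eqref{alg}, $V_{n+1}=V_n$. In the second, $\omega_0\in H_n\cap V_n\cap X_n$, so the projection exists, and this set lies in $V_{n+1}$ by Lemma \ref{basic}(iii). Thus $\omega_0\in V_n$ and $x_{n+1}\in V_n$ for all $n$.

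With $d_n=D_f(x_n,x_1)$, identity \eqref{three} yields
\begin{equation}\label{est}
D_f(x_{n+1},x_n)\le d_{n+1}-d_n,\qquad D_f(\omega_0,x_n)\le D_f(\omega_0,x_1)-d_n .
\end{equation}
So $\{d_n\}$ is nondecreasing and bounded, and $D_f(x_{n+1},x_n)\to0$. The sequence $\{x_n\}$ is bounded by coercivity. The sequence $\{\nabla f(x_n)\}$ is bounded by \eqref{est} and \eqref{grad}, because $f$ is bounded near $\omega_0$.

\medskip
\emph{Step 6: The sequence $\{k_n\}$ is unbounded.}

Let $a_k$ be the linear part of $\ell_k$, and suppose that $k_n\le M$ for all $n$. Then the second alternative of \eqref{alg} occurs with one and the same value $k_n=k$ for all $n$ in an infinite set $I$. Hence
\begin{equation}\label{jump}
\langle x_n-x_{n+1},a_k\rangle=\ell_k(x_n)-\ell_k(x_{n+1})>1/k,\qquad\forall n\in I .
\end{equation}
If $f$ is totally convex on bounded sets, Step 5 gives $x_{n+1}-x_n\to0$, which contradicts \eqref{jump}.

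In the remaining case $X_n=E$. Let $\Lambda=\operatorname{span}\{a_1,\dots,a_M\}$. If $\nabla f(x_n)-\nabla f(x_1)\in\Lambda$, then $H_n\cap V_n$ is invariant under translation by $\Lambda_\perp$. By Lemma \ref{basic}(iv) and induction, $\nabla f(x_n)-\nabla f(x_1)\in\Lambda$ for all $n$. Since $\Lambda$ is finite-dimensional, there is a subsequence of $I$ along which $\nabla f(x_n)\to\xi$ in norm and $x_{n+1}\rightharpoonup y$. Along it, $x_n\to x=\nabla f^*(\xi)$. By the weak lower semicontinuity of $f$,
\[
D_f(y,x)\le\liminf D_f(x_{n+1},x_n)=0 .
\]
So $y=x$, which again contradicts \eqref{jump}.

\medskip
\emph{Step 7: $x_n\to\omega_0$.}

The $k_n-1$ steps preceding step $n$ all use the first alternative of \eqref{alg}. Therefore $\ell_l(x_n)\le1/l$ for all $l<k_n$. By Steps 5 and 6, there is a subsequence along which $k_n\to\infty$ and $x_n\rightharpoonup\bar x$. Then $\ell_l(\bar x)\le1/l$ for all $l$. Every cut occurs infinitely often, so $\bar x\in K$. Since $\omega_0=P_Kx_1$,
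\[
D_f(\omega_0,x_1)\le D_f(\bar x,x_1)\le\lim_{n\to\infty}d_n .
\]
By \eqref{est}, $D_f(\omega_0,x_n)\to0$ along the whole sequence. By \eqref{reg}, $x_n\to\omega_0$.
\end{proof}

\begin{rem}
In case (a) the sample set is fixed in advance, so each cut can be recomputed from its index. Step $n$ then needs only $x_1$, $x_n$ and the integer $k_n$, and it evaluates at most one of the mappings $T_i$, at one point.
\end{rem}

\begin{rem}
Case (b) covers the space, the function $f$, the bifunctions, and the mappings $T_n$ and $S$ of \cite[Theorem 3.1]{OSOA}. The three sets in \eqref{old} may be kept as $X_n$ whenever they contain $\Omega$.

The inclusions need a comment. In \cite{OSOA} each operator $B$ is Bregman inverse strongly monotone, that is, $\langle B^fx-B^fy,Bx-By\rangle\ge0$, where $B^f=\nabla f^*\circ(\nabla f-B)$. The proof there uses this only through the assertion that $(\nabla f+\eta G)^{-1}\circ(\nabla f-\eta B)$ is Bregman relatively nonexpansive with fixed point set $(B+G)^{-1}0$. Whenever that assertion holds for some $\eta>0$, this mapping can be listed among our $T_i$.

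The assertion is not automatic. On $\R^2$ let $f(x)=\frac12|x|^2+\sqrt{1+|x|^2}$, so that $\nabla f(x)=\kappa(x)x$ with $\kappa(x)=1+(1+|x|^2)^{-1/2}$. Let $B(s,t)=(0,\kappa(s,t)t)$ and $G\equiv(0,-1)$. The values of $B^f$ lie on the first axis, so $B$ is Bregman inverse strongly monotone. But $(B+G)^{-1}0=\{(s,t):\kappa(s,t)t=1\}$ is the graph of a nonconstant even function of $s$, and so is not convex.
\end{rem}

We now show that the hypotheses on the mappings and on the space cannot be relaxed by choosing another algorithm.

\begin{de}
A \emph{method} consists of a probability space $\Theta$ and mappings $\varphi_n,\psi_n:\Theta\times E^{n-1}\to E$. Applied to $T:E\to E$, it produces the queries and outputs
\[
q_n=\varphi_n(\theta,Tq_1,\dots,Tq_{n-1}),\qquad u_n=\psi_n(\theta,Tq_1,\dots,Tq_{n-1}).
\]
If $\Theta$ is a single point, the method is \emph{deterministic} and $\varphi_n,\psi_n$ are arbitrary. Otherwise they are required to be jointly measurable, where $E$ carries its Borel $\sigma$-algebra.
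\end{de}

Memory and auxiliary computations are unrestricted. Any iteration that learns about $T$ through finitely many evaluations per step has this form, after repeating some outputs or queries.

For a nonempty closed convex set $F$ and any set $Z$ with $F\subseteq Z\subseteq E$, let $\mathcal T(F,Z)$ be the class of Bregman quasi-nonexpansive mappings $T:E\to E$ such that
\[
F+w\subseteq F(T)\subseteq\tilde F(T)\subseteq Z+w\qquad\text{for some }w\in E .
\]
Thus $F$ and $Z$ bound the failure of closedness, while the position $w$ is unknown.

\begin{thm}\label{opt}
Let $E$ be separable and reflexive, let $f$ be regular, and let $F$ and $Z$ be as above. The following are equivalent:
\begin{itemize}
\item[(i)] every closed convex set $K$ with $F\subsetneq K\subseteq Z$ has nonempty interior;
\item[(ii)] for all $x_1\in E$ and $T\in\mathcal T(F,Z)$, algorithm \eqref{alg} for the single mapping $T$, with $\nabla f(Q)$ dense in $E^*$, converges strongly to $P_{F(T)}x_1$;
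\item[(iii)] for every $x_1\in E$ there is a method such that, for each $T\in\mathcal T(F,Z)$, one has $u_n\rightharpoonup P_{F(T)}x_1$ with positive probability.
\end{itemize}
\end{thm}

\begin{proof}
If (i) holds, every $T\in\mathcal T(F,Z)$ satisfies \eqref{N}. Then (ii) is Theorem \ref{main} with $T_i=T$, $C=C_i=E$, $h_j=0$ and $B_m=G_m=0$. Clearly (ii) implies (iii).

Suppose that (iii) holds and (i) fails. Let $K$ be closed and convex with empty interior and $F\subsetneq K\subseteq Z$. Fix a countable set $Q$ with $\nabla f(Q)$ dense in $E^*$.

\medskip
\emph{Step 1: Construction of mappings with countably many possible values at each point.}

Let $\{(b_m,r_m)\}$ enumerate the pairs consisting of a point of $Q$ and a positive rational number. Put $K_m=\{y:\dist(y,K+b_m)\le r_m\}$. For $w\in E$ and $x\notin K+w$, let $m$ be the least index with
\[
\|w-b_m\|<r_m,\qquad\dist(x,K+b_m)>3r_m ,
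\]
and put $S_wx=P_{K_m}x$. Such an index exists because $Q$ is dense. For $x\in K+w$ put $S_wx=x$. Since $K+w\subseteq K_m$,
\begin{equation}\label{S1}
D_f(p,S_wx)\le D_f(p,x),\qquad\forall p\in K+w,\ x\in E .
\end{equation}
If $x\notin K+w$ and $\delta=\dist(x,K+b_m)$, then $\|x-S_wx\|\ge\delta-r_m\ge\frac12(\delta+r_m)$. Hence
\begin{equation}\label{S2}
\|x-S_wx\|\ge\tfrac12\dist(x,K+w),\qquad\forall x\in E .
\end{equation}
The mapping $\nabla f$ is Borel, because it is demicontinuous and $E^*$ is separable. By Lemma \ref{basic}, each $P_{K_m}$ is Borel, and hence so is $(w,x)\mapsto S_wx$.

\medskip
\emph{Step 2: There is $w$ such that, for every $x_1\in Q$, the method in (iii) applied to $S_w$ almost surely makes no query in $K+w$.}

By Lemma \ref{haar}, there is a Borel probability measure $\mu$ with $\mu(a-K)=0$ for all $a\in E$. Fix $x_1\in Q$ and $\theta\in\Theta$. Let $A_\theta$ be the set of all queries that can arise when each earlier query $q$ is answered by one of the points $P_{K_m}q$, $m\in\N$. This set is countable.

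If the run on $S_w$ makes a query in $K+w$, the first such query lies in $A_\theta$. Hence $w\in A_\theta-K$, which is a $\mu$-null set. By Fubini's theorem (which is not needed for a deterministic method), for $\mu$-almost every $w$ the run almost surely avoids $K+w$. Since $Q$ is countable, one $w$ serves for all $x_1\in Q$.

\medskip
\emph{Step 3: The method cannot distinguish uncountably many mappings with different solutions.}

Take $z\in(K\setminus F)+w$. By Lemma \ref{basic}(ii),(iii), there is $x_1\in Q$ for which $p=P_{K+w}x_1$ is so close to $z$ that $\beta=\dist(p,F+w)>0$. For $0\le s<\beta$ define
\[
F_s=\{y\in K+w:\dist(y,F+w)\le s\},\qquad
T^sx=\begin{cases}S_wx,&x\notin K+w,\\ P_{F_s}x,&x\in K+w.\end{cases}
\]
By \eqref{S1} and \eqref{S2}, $T^s$ is Bregman quasi-nonexpansive, $F(T^s)=F_s$, and $\tilde F(T^s)\subseteq K+w$. Thus $T^s\in\mathcal T(F,Z)$.

The point $p_s=P_{F_s}x_1$ satisfies $\dist(p_s,F+w)=s$. Otherwise it would be a local minimizer of the convex function $D_f(\cdot,x_1)$ on $K+w$, and would equal $p$, which is not in $F_s$. So the points $p_s$ are distinct.

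Let $\{u_n\}$ be the outputs on $S_w$. By Step 2, they are almost surely also the outputs on every $T^s$. The uncountably many events $\{u_n\rightharpoonup p_s\}$ are disjoint, and they are measurable because $E^*$ is separable. They cannot all have positive probability. This contradicts (iii).
\end{proof}

Taking $F=F(T)$ and $Z=\tilde F(T)$, we see that $T$ satisfies \eqref{N} exactly when a convergent method exists for the class $\mathcal T(F(T),\tilde F(T))$. This is the sense in which \eqref{N} is optimal. The choice $Z=E$ imposes no closedness at all.

\begin{cor}\label{noclosed}
Let $E$ be separable and reflexive, let $f$ be regular, and let $F$ be nonempty, closed and convex. The conditions of Theorem \ref{opt} hold for the class of all Bregman quasi-nonexpansive mappings of $E$ whose fixed point set contains a translate of $F$ if and only if $F$ has nonempty interior or is a closed hyperplane.
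\end{cor}

\begin{proof}
Sets of these two kinds satisfy (i) with $Z=E$. Conversely, let $F$ satisfy (i) and have empty interior. For $a,b\in F$, the set $K=F+[0,1](a-b)$ is closed and convex and contains $F$. It has empty interior, because $\frac12(K+b)\subseteq F$. Hence $K=F$, and so $F$ contains the line through any two of its points. Thus $F$ is a proper closed affine subspace. It lies in a closed hyperplane, and by (i) it equals that hyperplane.
\end{proof}

\begin{rem}
Separability cannot be dropped from case (a) of Theorem \ref{main}. Let $E$ be a nonseparable Hilbert space, let $f=\frac12\|\cdot\|^2$, and fix a deterministic method and a unit vector $v$. Carry out Step 1 of the proof of Theorem \ref{opt} with $K=\{0\}$, $b_m\in\mathbb Qv$ and $w\in\R v$. The set $A$ of possible queries is countable. Choose $w\in\R v\setminus A$ and a unit vector $e$ orthogonal to $A\cup\{v\}$. Let $T_\pm$ equal $S_w$ on $A$ and the constant $w\pm e$ elsewhere. By \eqref{S1}, \eqref{S2} and the Pythagorean theorem, $T_\pm$ is quasi-nonexpansive, $F(T_\pm)=\{w\pm e\}$ and $\tilde F(T_\pm)\subseteq\{w,w\pm e\}$. Both mappings satisfy \eqref{N}, and the method gives the same outputs for both.
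\end{rem}

\begin{thm}\label{refl}
Let $E$ be a nonreflexive Banach space and let $f$ be regular. For every deterministic method there is a Bregman relatively nonexpansive mapping $T:E\to E$ with exactly one fixed point such that the outputs do not converge strongly to that point.
\end{thm}

\begin{proof}
\emph{Step 1: A family of points.}

Take $\{e_n\}$ and $e^*$ from Lemma \ref{singer}, and let
\[
\Delta=\Big\{\sum_na_ne_n:a_n\ge0,\ \sum_na_n=1\Big\}.
\]
Suppose that a sequence in $\Delta$ converges to $x$. The coefficients converge one by one, and those of $x$ are nonnegative with sum $\langle x,e^*\rangle=1$. By Scheff\'e's lemma, the coefficients converge in $\ell^1$. So $\Delta$ is closed, and the sum of the coefficients over any index set is a continuous affine function on $\Delta$.

Relabel the vectors as $e_{l,k}$ with $l\ge0$ and $k\ge1$. For $x=\sum a_{l,k}e_{l,k}\in\Delta$ put $\alpha_l(x)=\sum_ka_{l,k}$. Let $\Sigma$ be the compact space of subsets of $\N$ that contain $1$, with the product topology. For $\sigma=\{s_1<s_2<\cdots\}\in\Sigma$ define
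\[
p_\sigma=\begin{cases}\sum_{l\ge1}2^{-l}e_{l,s_l},&\sigma\text{ infinite},\\ e_{0,\max\sigma},&\sigma\text{ finite}.\end{cases}
\]
The function $\sigma\mapsto\alpha_0(p_\sigma)$ is the indicator function of the finite sets. Hence $\sigma\mapsto p_\sigma$ is nowhere continuous.

Let $K_n(\sigma)$ be the closed convex hull of $\{p_\tau:\tau\cap[1,n]=\sigma\cap[1,n]\}$. We claim that $\bigcap_nK_n(\sigma)=\{p_\sigma\}$. A point $x$ of the intersection satisfies $\alpha_l(x)=2^{-l}(1-\alpha_0(x))$ for $l\ge1$. For $l\ge1$, its coefficient $a_{l,k}$ vanishes unless $k$ is the $l$th element of $\sigma$. Its coefficient $a_{0,k}$ vanishes unless $k$ is the largest element of $\sigma$. If $\sigma$ is infinite, then $\alpha_0(x)=0$. If $\sigma$ is finite, then $\alpha_l(x)=0$ for large $l$, so $\alpha_0(x)=1$. In both cases $x=p_\sigma$.

\medskip
\emph{Step 2: A family of mappings.}

Let $v=e_{0,1}$. For $t\in[0,1)$ and $\sigma\in\Sigma$ put
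\[
L_n=K_n(\sigma)+2^{-n}\big[\lfloor2^nt\rfloor,\lfloor2^nt\rfloor+1\big]v .
\]
These sets are bounded, closed, convex and decreasing. Applying $e^*$ and Step 1, we see that their intersection is the single point $p=p_\sigma+tv$. For $x\ne p$, let $n(x)$ be the least $n$ with $\dist(x,L_n)>1/n$. Fix a choice of $\pi$ in Lemma \ref{approx}, and define $T=T_{\sigma,t}$ by
\[
Tp=p,\qquad Tx=\pi(L_{n(x)},x)\quad(x\ne p).
\]
Then $T$ is Bregman quasi-nonexpansive with $F(T)=\{p\}$, and $\|x-Tx\|>1/n(x)$ for $x\ne p$. If $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then each $L_n$ contains $Tx_k$ for all large $k$. Hence $x=p$, and $T$ is Bregman relatively nonexpansive.

\medskip
\emph{Step 3: The method fails for one of these mappings.}

As $n$, $\sigma$ and $t$ vary, only countably many sets $L_n$ occur. So the set $A$ of queries that can arise from answers of the form $\pi(L_n,q)$ is countable. Fix $t$ such that $\langle a,e^*\rangle\ne1+t$ for all $a\in A$. Then, for every $\sigma$, the run on $T_{\sigma,t}$ never queries the fixed point.

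Each answer is therefore determined by finitely many of the sets $L_n$, and each output $u_n$ is a locally constant function of $\sigma$. If $u_n\to p_\sigma+tv$ for all $\sigma$, then $\sigma\mapsto p_\sigma$ is a pointwise limit of continuous mappings on $\Sigma$. By Baire's theorem it has a point of continuity, which contradicts Step 1.
\end{proof}

\section{\textbf{Applications}}

Let $E$ be smooth and let $f=\frac12\|\cdot\|^2$. Then $\nabla f$ is the normalized duality mapping $J$,
\[
2D_f(x,y)=\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,
\]
and $P_K$ is the generalized projection $\Pi_K$. For $A:C\to E^*$, write
\[
VI(A,C)=\{z\in C:\langle y-z,Az\rangle\ge0\ \ \forall y\in C\}.
\]
The mapping $A$ is pseudomonotone if $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$. The application to variational inequalities in \cite[Section 4]{OSOA} assumes a uniformly smooth and $2$-uniformly convex space and finitely many Lipschitz operators. These restrictions can be removed.

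\begin{thm}
Let $E$ be reflexive with a smooth and locally uniformly convex norm, and let $C\subseteq E$ be nonempty, closed and convex. For $i,j\in\N$, let $A_j:C\to E^*$ be norm continuous and pseudomonotone, and let $T_i:C\to C$ satisfy $\phi(p,T_ix)\le\phi(p,x)$ for all $x\in C$ and $p\in F(T_i)$. Suppose that
\[
\Omega=\bigcap_{i=1}^\infty F(T_i)\cap\bigcap_{j=1}^\infty VI(A_j,C)\ne\emptyset .
\]
Put $h_j(x,y)=\langle y-x,A_jx\rangle$ and $B_m=G_m=0$, and assume (a) or (b) of Theorem \ref{main}. Then the sequence \eqref{alg} converges strongly to $\Pi_\Omega x_1$.
\end{thm}

\begin{proof}
The function $f$ is regular by Lemma \ref{exreg}(ii). Condition H1 is clear, and H3 follows from pseudomonotonicity. If $x_n\to x$ and $y_n\rightharpoonup y$, then $h_j(x_n,y_n)\to h_j(x,y)$, which gives H2. Since $EP(h_j)=VI(A_j,C)$, Theorem \ref{main} applies.
\end{proof}

In a Hilbert space $\nabla f$ is the identity, and the projection in \eqref{alg} is given by Haugazeau's explicit formula \cite{Ha}. Theorem \ref{main}(a) then contains the following result, in which the mappings need not be closed or even measurable.

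\begin{thm}
Let $E$ be a separable Hilbert space and let $Q$ be a countable dense subset. Let $T_i:E\to E$ $(i\in\N)$ be quasi-nonexpansive mappings with a common fixed point, and suppose that each $F(T_i)$ has nonempty interior or is a closed hyperplane. Then \eqref{alg}, with the cuts $z\mapsto\|z-T_iq\|^2-\|z-q\|^2$ for $i\in\N$ and $q\in Q$, converges strongly to the common fixed point nearest to $x_1$.
\end{thm}

\section{\textbf{Numerical Experiment}}

In both examples $E=C=\R$ and $f(x)=\frac12x^2$, and all values are exact.

\begin{ex}\label{cycle}
In \cite[Theorem 3.1]{OSOA} take $h_j=0$, $B_1=B_2=G=0$, $S=T_1=-I$, $T_r=I$ for $r\ge2$, and $\beta_{n,1}=1$. The hypotheses hold and $\Omega=\{0\}$. In the notation of that paper, $W_n=-I$, $\bar v_n=x_n$ and $y_n=z_n=-x_n$. Hence $C_n=M_n=\R$ and $D_n=\{z:zx_n\le0\}$. Starting from $x_1=1$, iteration \eqref{old} produces $1,0,1,0,\dots$, which does not converge.
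\end{ex}

\begin{ex}\label{stall}
Let $Tx=x/2$ for $x\le1$, and $Tx=(x+1)/2$ for $x>1$. Then $T$ is quasi-nonexpansive, $F(T)=\{0\}$ and $\tilde F(T)=\{0,1\}$. So $T$ satisfies \eqref{N} but is not weak relatively nonexpansive. From $x_1=2$, the method of Theorem \ref{MT} and its shrinking version both give $x_n=1+(3/4)^{n-1}$. This converges to $1$, which is not a fixed point.

For \eqref{alg} take $Q=\mathbb Q$. Let the list $\{\ell_k\}$ begin with the cuts of $T$ at $q=2^{2-k}$, $1\le k\le11$, scaled to have slope one. Thus $\ell_1(z)=z-\frac74$ and $\ell_k(z)=z-3\cdot2^{-k}$ for $2\le k\le11$. The first distinct values of the sequence are
\[
x_1=2,\qquad x_3=\tfrac34,\qquad x_6=\tfrac38,\qquad x_{11}=\tfrac3{32},\qquad x_{22}=\tfrac3{2048}.
\]
By Theorem \ref{main}, $x_n\to0$ for every continuation of the list in which each cut occurs infinitely often.
\end{ex}

\section{\textbf{Data Availability}}
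The results are theoretical and rely on no data set.

\end{document}
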